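# A Sharp Limit on Local-Feedback Gain Design for Swarm Distribution Guidance with Large Neighbourhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how far gain design can reduce the residual error of a finite swarm in the guidance framework of Jang, Shin and Tsourdos. The primary policy of that framework, which remains after its secondary policy has faded, weights the path between two bins by the larger of their gains. We prove that this rule imposes a noise floor, and find its exact level in the limit of large neighbourhoods, many agents per bin and small transition probabilities. The level is $\kappa\approx0.3777$ times the open-loop error, where $\kappa$ is the standard deviation of the middle half of a standard normal distribution. On homogeneous arenas started from the open-loop equilibrium, no schedule of monotone local gains goes below this level at any fixed time instant, and a schedule of two-valued gains comes arbitrarily close. For fully-connected bins with a uniform target, the same constant bounds the gain-weighted long-run error of arbitrary gains, even those using global information and memory. Replacing the maximum by a geometric mean removes the floor in the same limit.

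## I. Introduction

This paper concerns the accuracy with which a large but finite robotic swarm can be spread over a set of bins. In *probabilistic swarm distribution guidance*, every agent draws its next bin independently from a Markov matrix. The randomness of these draws leaves a *residual convergence error*.

In *open-loop-type* frameworks [1], the matrix is fixed. The positions of the $N$ agents become independent samples from the desired distribution, so with many bins the Euclidean error settles near $N^{-1/2}$.

*Closed-loop-type* frameworks scale the matrix by feedback gains. Bandyopadhyay et al. [2] use one gain computed from global information. Jang et al. [3] give each bin a gain computed from local information, and weight each path by the larger of the gains at its ends. Their secondary policy has an exponentially decaying weight, so this *primary* policy governs the long run. Their experiments show that the shape of the gain affects the residual error, and they leave its optimisation as future work.

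As far as we know, no existing result limits what this optimisation can achieve. The analysis in [2] gives a sufficient number of agents for a prescribed error. The decentralised feedback in [4] is analysed in the mean-field model, which has no sampling noise. Hindes et al. [5] study finite-swarm errors for a different rule, in which agents compare two bins and move towards the larger deficit. Limits on noise suppression are known for reaction networks [6], but there the feedback acts on births alone, whereas here it scales both directions of a path.

We determine the optimum for large neighbourhoods and small transition probabilities. It improves on open-loop guidance by the factor $1/\kappa\approx2.648$. The results below concern the primary policy with many agents per bin.

1. On homogeneous arenas with large neighbourhoods, started from the open-loop equilibrium, all monotone local gains obey an explicit lower bound at every fixed time instant. The bound tends to $\kappa$ as the transition probabilities become small (Theorem 1).
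2. In the same setting, a schedule of two-valued gains approaches $\kappa$ (Theorem 2). With a geometric mean in place of the maximum, the error can be made an arbitrarily small fraction of the open-loop error (Theorem 3).
3. For many fully-connected bins, a uniform target and small transition probabilities, $\kappa$ is also the sharp constant for *arbitrary* gains and initial states, when the squared error is averaged over time with the mean gain as weight (Theorem 4). This bound is uniform in the horizon, and its long-run form allows a fading secondary policy.

The optimal gain acts mainly on the worst bins. In this it resembles Aldous's push-the-laggard strategy for sharing a drift among Brownian particles, which Tang and Tsai proved asymptotically optimal [7]. Our proofs borrow propagation of chaos [8], Stein's equation for the normal law, the comparison of potentials used in Skorokhod embedding [9], and L- and M-statistics [10].

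Section II gives the model. Section III proves the bound for local gains, and Section IV presents the two constructions. Section V treats arbitrary gains, and Section VI concludes.

### Notations

$Z$ is a standard normal variable with density $\gamma$ and distribution function $\Phi$, and $\Gamma(a):=\mathrm{Prob}(|Z|<a)$. For $\Lambda\ge2$, let $\kappa(\Lambda)^2$ be the variance of $Z$ conditioned on $\Gamma(|Z|)<1/\Lambda$. We write
$$q:=\Phi^{-1}(3/4)\approx0.67449,\qquad \kappa^2:=\kappa(2)^2=1-4q\gamma(q)\approx0.14265 .$$
Constants $C$ may change from line to line.

## II. Preliminaries

### A. Definitions

**Definition 1** (*Agents, bins and error*). There are $N$ agents and $n$ bins. The desired distribution $\Theta$ is positive, and $m_i:=N\Theta[i]$. At time instant $k$, bin $i$ holds $n_k[i]$ agents, and $\mu_k[i]:=n_k[i]/N$. The *scaled errors* are
$$x_k[i]:=\frac{n_k[i]-m_i}{\sqrt{m_i}},\qquad \sigma_k^2:=N\|\mu_k-\Theta\|_2^2=\sum_i\Theta[i]\,x_k[i]^2 .$$

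**Definition 2** (*Primary policy* [3]). Each bin has a neighbourhood $\mathcal N(i)\ni i$. Let $K$ be a row-stochastic matrix supported on these neighbourhoods, with $\Theta[i]K[i,l]=\Theta[l]K[l,i]$, and let $\theta\in(0,1)$. Given gains $\xi_k[i]\in[0,1]$, the agents move independently according to the stochastic matrix with
$$P_k[i,l]=\theta K[i,l]\max(\xi_k[i],\xi_k[l]),\qquad l\ne i. \tag{1}$$
The *activity* at time instant $k$ is $w_k:=\theta\sum_i\Theta[i]\xi_k[i]$.

Equation (1) is Example I of [3], with the constant factors and travel-cost weights collected in $\theta K$.

**Definition 3** (*Local gains*). The local error used in [3] is
$$e_k[i]:=\frac{n_k[i]\big/\sum_{l\in\mathcal N(i)}n_k[l]}{\Theta[i]\big/\sum_{l\in\mathcal N(i)}\Theta[l]}-1,$$
which we set to zero if the neighbourhood contains no agent. Each bin has a *type* $\tau(i)$ from a fixed finite set. The gains are *local* if
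$$\xi_k[i]=\phi_k\big(\tau(i),\sqrt{m_i}\,|e_k[i]|\big)$$
for deterministic nondecreasing functions $\phi_k(\tau,\cdot):[0,\infty)\to[0,1]$.

These functions may depend on time, on $N$ and on the arena. They include the gain $\min(1,\max(\epsilon_\xi,|e_k[i]|^\alpha))$ of [3] whenever $\Theta$ is constant on each type.

**Definition 4** (*Initial states*). In the *sampled start*, the agents are placed independently according to $\Theta$. This is the open-loop equilibrium, for which $\mathbb E\sigma_0^2=1-\|\Theta\|_2^2$. In the *exact start*, $\mu_0=\Theta$.

Sections III and IV take limits along a sequence of instances, with $\theta$ fixed, under two assumptions.

**Assumption 1** (*Large neighbourhoods and swarms*). $\max_{i,l}K[i,l]\to0$, diagonal entries included. Moreover, $\min_i m_i\to\infty$, and $\max_i\Theta[i]/\min_i\Theta[i]$ is bounded.

**Assumption 2** (*Homogeneity*). For each type $\tau$ there is $\pi_\tau>0$ such that $\sum_{l:\tau(l)=\tau}K[i,l]\to\pi_\tau$ uniformly in $i$.

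Assumption 2 is automatic with one type. For uniform $\Theta$, Assumption 1 allows the simple random walk on any regular graphs of growing degree. An example is the grid of [3] with periodic boundaries and a growing movement range. The arena may be arbitrarily large compared with a neighbourhood.

### B. Problem Statement

Under Assumption 1, the open-loop equilibrium has $\sigma_k\to1$. We seek the smallest value of $\sigma_k$ that can be obtained by designing the gains in (1).

## III. A Lower Bound for Gains using Local Information

### A. Fundamental Idea

This subsection is informal. The scaled error of a bin behaves like an Ornstein–Uhlenbeck process whose clock runs at a speed $D$, the average weight of the bin's paths. Measured on its own clock, the error is standard normal. Feedback can help only by slowing the clock while the error is small.

Under (1), a bin cannot close a path that its neighbour opens. If $\bar\xi$ is the mean gain, every clock has speed at least $\bar\xi$, while the mean speed is at most $2\bar\xi$. The steady-state density of the error is therefore at most $2\gamma$. The most concentrated such density is $2\gamma$ on $[-q,q]$, whose variance is $\kappa^2$.

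### B. The Limiting Process

Let $g$ denote the maximum in (1). For later use, we also allow $g$ to be the geometric mean. Given functions $\phi_k$, draw a type $\tau$ from $\pi$. Let $X_0$ be an independent standard normal variable for the sampled start, and zero for the exact start. Define
$$\xi_k:=\phi_k(\tau,|X_k|),\qquad D_k:=\mathbb E[g(\xi_k,\xi_k')\mid\xi_k],$$
$$X_{k+1}:=(1-\theta D_k)X_k+\sqrt{1-(1-\theta D_k)^2}\;Z_k, \tag{2}$$
where $\xi_k'$ is an independent copy of $\xi_k$, and the $Z_k$ are fresh standard normal variables.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let the local gain functions converge pointwise to $\phi_k$. For the exact start, assume also that $\phi_0(\tau,0)>0$ for all $\tau$. Then, for every fixed $k$, $\sigma_k^2\to\mathbb EX_k^2$ and $w_k\to\theta\,\mathbb E\xi_k$ in $L^1$.*

The proof is in Appendix A.

### C. Analysis

The next lemma makes the idea above rigorous. It applies at every time, so it also excludes transient improvements.

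**Lemma 2.** *Let $\Lambda\ge2$ and $dX_t=-r_tX_t\,dt+\sqrt{2r_t}\,dW_t$, where $W$ is a Brownian motion and $r$ is bounded and progressively measurable, with $r_t\ge1$ and $\mathbb Er_t\le\Lambda$. If $X_0$ is standard normal, then $\mathbb EX_t^2\ge\kappa(\Lambda)^2$. If $X_0=0$, then $\mathbb EX_t^2\ge\kappa(\Lambda)^2-2e^{-3t}$.*

*Proof.* Let $G(v,v'):=\min(v,v')-vv'$ and $a(v):=\Gamma^{-1}(v)$. For $v\in[0,1]$, define an even function $\psi_v$ by
$$\psi_v(0)=0,\qquad \psi_v'(y)=G(v,\Gamma(y))/\Gamma'(y)\quad(y\ge0).$$
These functions are uniformly Lipschitz. They satisfy Stein's equation $\psi_v''(y)-y\psi_v'(y)=\mathbf 1\{|y|<a(v)\}-v$ almost everywhere.

Put $U(t,v):=\mathbb E\psi_v(X_t)$ and $S_t(v):=\mathrm{Prob}(|X_t|\ge a(v))$. Itô's formula and the bounds on $r$ give
$$U(t,v)-U(t',v)\ge\int_{t'}^{t}\big(1-\Lambda v-S_s(v)\big)\,ds,\qquad t'<t. \tag{3}$$
The function $U$ is continuous, vanishes at $v=0$ and $v=1$, and satisfies
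$$U(t,v)=\int_0^1G(v,v')\frac{S_t(v')}{\Gamma'(a(v'))^2}\,dv' .$$
Hence $\partial_vU$ is continuous in $v\in(0,1)$, with left derivative $-S_t(v)/\Gamma'(a(v))^2$.

Let $X_*$ be $Z$ conditioned on $\Gamma(|Z|)<1/\Lambda$. Define $U_*$ and $S_*$ from $X_*$ in the same way, so that $S_*(v)=(1-\Lambda v)_+$. We claim that, for $\epsilon>0$, the inequality
$$Y(t,v):=U(t,v)-U_*(v)+\epsilon e^{-3t}v(1-v)\ge0\quad\text{for all }v \tag{4}$$
holds at all times if it holds at time zero.

Otherwise, $Y$ reaches some negative level for the first time at a point $(t,v)$ with $t>0$ and $0<v<1$. This point minimises $Y(t,\cdot)$, so the left second derivative there is nonnegative:
$$S_*(v)-S_t(v)\ge2\epsilon e^{-3t}\,\Gamma'(a(v))^2>0 .$$
Thus $v<1/\Lambda\le1/2$, and $\Gamma'(a(v))^2\ge4\gamma(q)^2>0.4$. Continuity of the paths gives $\limsup_{s\to t}S_s(v)\le S_t(v)$. By (3), the lower left time derivative of $Y$ at $(t,v)$ is at least $(0.8-0.75)\epsilon e^{-3t}>0$. Then $Y$ was lower just before $t$, a contradiction.

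If $X_0$ is standard normal, then $S_0(v)=1-v\ge S_*(v)$, so (4) holds for every $\epsilon>0$. If $X_0=0$, it holds for $\epsilon=1$, because $\mathbb E|X_*|\le q/2$ and
$$U_*(v)\le\frac{v(1-v)}{2\gamma(q)}\,\mathbb E|X_*|\le v(1-v).$$

Finally, for $y\ge0$,
$$\int_0^\infty4a\,G(\Gamma(a),\Gamma(y))\,da=\mathrm{Cov}\big(2Z^2,\mathbf 1\{|Z|>y\}\big)=2y\,\Gamma'(y).$$
Hence $y^2=\int_0^\infty4a\,\psi_{\Gamma(a)}(y)\,da$. Integrating (4) at $v=\Gamma(a)$ against $4a\,da$, and using $\int_0^\infty4a(1-\Gamma(a))\,da=2$, gives $\mathbb EX_t^2\ge\kappa(\Lambda)^2-2\epsilon e^{-3t}$. ∎

Define
$$\Lambda_\theta:=1+\frac1\theta\log\frac1{1-\theta},\qquad \kappa_\theta:=\kappa(\Lambda_\theta).$$
Then $\kappa_\theta\to\kappa$ as $\theta\to0$. For $\theta=0.1$, $0.5$ and $0.9$, it is approximately $0.367$, $0.312$ and $0.206$.

**Theorem 1.** *Fix $\theta\in(0,1)$, $k\ge0$ and $\delta>0$. Under Assumptions 1 and 2, policy (1) with any local gains satisfies the following with probability tending to one.*

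*(i) From the sampled start, $\sigma_k^2\ge\kappa_\theta^2-\delta$.*

*(ii) From the exact start, if all gains are at least a fixed $\epsilon_\xi>0$,*
$$\sigma_k^2\ge\kappa_\theta^2-2e^{-3(w_0+\dots+w_{k-1})}-\delta .$$

*Proof.* By Helly's selection theorem, every subsequence of instances has a further subsequence on which the finitely many gain functions involved converge pointwise. By Lemma 1, it suffices to bound $\mathbb EX_k^2$ in (2).

Steps with $\mathbb E\xi_j=0$ do nothing and may be skipped. For the others, put
$$\beta_j:=-\log(1-\theta\,\mathbb E\xi_j)\ge\theta\,\mathbb E\xi_j,\qquad r_j:=-\beta_j^{-1}\log(1-\theta D_j).$$
Step $j$ of (2) is exactly the diffusion of Lemma 2, run for time $\beta_j$ at the rate $r_j$. Since $D_j\ge\mathbb E\xi_j$, we have $r_j\ge1$.

For the mean rate, use $1-\theta\max(\xi,\xi')\ge(1-\theta\xi)(1-\theta\xi')$. Averaging over $\xi'$ and taking logarithms gives
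$$\beta_jr_j\le\beta_j-\log(1-\theta\xi_j)\le\beta_j+\xi_j\log\frac1{1-\theta},$$
where the last step is convexity. Therefore $\mathbb Er_j\le\Lambda_\theta$. Lemma 2 at time $\sum_{j<k}\beta_j$ gives both claims. ∎

Part (ii) shows that even a perfect formation degrades to the floor as activity accumulates.

## IV. Implementation Examples

Both examples arrange that (2) follows an ordinary Markov chain. Given $s>0$, $b\in(0,1]$ and $h\in(0,1)$, let $d(y):=1$ for $|y|>s$ and $d(y):=b$ otherwise. Let $\mathcal T_b$ be the kernel of the chain
$$X^+=(1-h\,d(X))X+\sqrt{1-(1-h\,d(X))^2}\;Z. \tag{5}$$

**Lemma 3.** *Fix $s>0$ and $b_0\in(0,1)$, and let $b\in[b_0,1]$.*

*(i) The chain has a unique invariant law $p_b$. It converges to $p_b$, in total variation and in second moment, from any law with a finite fourth moment.*

*(ii) The map $b\mapsto p_b$ is continuous in total variation.*

*(iii) As $h\to0$, the mass $p_b(|y|>s)$ and the second moment of $p_b$ converge, uniformly in $b$, to those of the probability density proportional to $\gamma/d$.*

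*Proof.* The transition density is bounded below by a positive constant on compact sets, and
$$\mathbb E[(X^+)^4\mid X]\le(1-hb)^4X^4+6X^2+3 .$$
These are the minorisation and geometric drift conditions of [11, Theorem 15.0.1]. They give a unique invariant law and geometric convergence in the $(1+y^4)$-weighted variation norm, with a prefactor $C(1+\mathbb EX_0^4)$. This proves (i).

The Hermite polynomial $\mathrm{He}_4(y)=y^4-6y^2+3\ge y^4/2-15$ satisfies $\mathcal T_b\mathrm{He}_4=(1-hd)^4\,\mathrm{He}_4$. Hence $\int(1-(1-hd)^4)\,\mathrm{He}_4\,dp_b=0$. The weight in this integral lies in $[hb_0,4h]$, so
$$\int y^4\,dp_b\le120/b_0. \tag{6}$$

As $b'\to b$, the kernels converge in total variation, uniformly on compact sets of starting points. By (6), $\|p_{b'}\mathcal T_b-p_{b'}\|\to0$, and so $\|p_{b'}\mathcal T_b^k-p_{b'}\|\to0$ for each $k$. Also $p_{b'}\mathcal T_b^k\to p_b$ as $k\to\infty$, uniformly in $b'$. This proves (ii).

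For smooth compactly supported $f$, we have $\mathcal T_bf-f=hd\,(f''-yf')+O(h^2)$ uniformly. Invariance gives $\int d\,(f''-yf')\,dp_b=O(h)$. Thus every weak limit of the normalised measures $d\cdot p_b$ satisfies Stein's identity, and is standard normal. Dividing by $d$ gives (iii), because the normal law has no atoms at $\pm s$ and (6) supplies uniform integrability. ∎

### A. Example I: Attaining the Bound

**Theorem 2.** *Fix $\theta\in(0,1)$ and $\delta>0$. There are $k_0$ and a schedule of positive local gains, each taking two values with a jump at $q$, with the following property. Under Assumption 1, policy (1) from the sampled start satisfies $\mathrm{Prob}(\sigma_k^2\le\kappa^2+\delta)\to1$ for every fixed $k\ge k_0$.*

*Proof.* Use one type, $s=q$ and $b_0<\min(1,\delta/4)$. The density proportional to $\gamma/d$ gives the set $\{|y|>q\}$ the mass $b/(1+b)\le b-b_0^2/2$. Its second moment is at most $\kappa^2+2b$. By Lemma 3, choose $h\le\theta$ so small that
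$$p_b(|y|>q)\le b-b_0^2/3\quad(b_0\le b\le1),\qquad \int y^2\,dp_{b_0}<\kappa^2+\delta .$$

The initial law is $p_1$, the standard normal law. Lower $b$ from $1$ to $b_0$ in finitely many stages, so that consecutive invariant laws are within $b_0^2/8$ in total variation. In each stage, run (5) until the law is within $b_0^2/8$ of the invariant law. Let the last stage continue forever.

During a stage with parameter $b$, the law stays within $b_0^2/4$ of $p_b$. Hence $a_k:=\mathrm{Prob}(|X_k|>q)<b$. Define
$$\phi_k(y):=\frac h\theta\times\begin{cases}1,&y>q,\\ (b-a_k)/(1-a_k),&y\le q.\end{cases}$$
With this gain, $\theta D_k=h$ if $|X_k|>q$, and $\theta D_k=hb$ otherwise. By induction, (2) coincides with the staged chain. Therefore $\mathbb EX_k^2<\kappa^2+\delta$ for all large $k$, and Lemma 1 applies. ∎

**Remark 1.** The threshold $q$ corresponds to $|e_k[i]|=q/\sqrt{m_i}$. Since $n_k[i]/m_i\to1$, the proof of Lemma 1 is unchanged if the observed count replaces $m_i$ here. The agents therefore need not know $N$.

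### B. Example II: Removing the Bound

The geometric mean lets a bin slow its own clock whatever its neighbours do. It uses the same information as (1) and preserves reversibility with respect to $\Theta$.

**Theorem 3.** *Replace the maximum in (1) by $\sqrt{\xi_k[i]\xi_k[l]}$, and fix $\theta\in(0,1)$ and $\delta>0$. There are $k_0$ and a schedule of positive two-valued local gains such that, under Assumption 1 and from the sampled start, $\mathrm{Prob}(\sigma_k^2\le\delta)\to1$ for every fixed $k\ge k_0$.*

*Proof.* The density proportional to $\gamma/d$ has second moment at most $s^2+b/\Gamma(s)$. Choose $s$, then $b$, then $h\le\theta b$, so that $p_b$ has second moment below $\delta$. Put
$$\phi_k(y):=\frac{h\,d(y)^2}{\theta\,\mathbb E\,d(X_k)}\in(0,1].$$
Then $\theta D_k=h\,d(X_k)$, and Lemmas 1 and 3 apply. ∎

## V. Gains using Arbitrary Information

Theorem 1 fixes the horizon before the swarm grows, and its gains ignore the sign of the error. This section drops both restrictions, for fully-connected bins and an averaged error.

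Throughout, $\Theta[i]=K[i,l]=1/n$ and $m:=N/n$. The gains in (1) are now *arbitrary*: they may be randomised functions of the entire history of the swarm.

**Theorem 4.** *For every $\delta>0$ there is $C_\delta$ with the following property. If $n$, $m$ and $1/\theta$ are at least $C_\delta$, then for arbitrary gains, every initial state and every horizon $T$,*
$$\mathbb E\sum_{k<T}w_k\sigma_k^2\ \ge\ (\kappa^2-\delta)\,\mathbb E\sum_{k<T}w_k-C_\delta(1+\mathbb E\sigma_0^2). \tag{7}$$
*The statement is false for any constant larger than $\kappa^2$.*

An arbitrary gain can open only the overpopulated bins, which shifts all the other errors together. The symmetry behind (2) is then lost. We therefore construct a potential that is unchanged by a common shift.

### A. Construction of the Potential

Let $R(z):=(1-\Phi(z))/\gamma(z)=\int_0^\infty e^{-zy-y^2/2}dy$ be the Mills ratio. Then $R'=zR-1$, and $R(z)\le1/z$ for $z>0$. The functions $R$, $-R'$ and $R''$ are positive and decreasing. Note that $R(q)\approx0.78672$ and $\kappa^2=1-q/R(q)$. Set
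$$\nu:=-R'(q)\approx0.46937,\quad L:=R(q)+\nu q\approx1.10330,\quad \lambda:=\frac{q^2-\kappa^2}2\approx0.15614 .$$

Define an even, strictly convex $C^2$ function $\rho$ by $\rho(0)=0$ and
$$\rho'(z):=\begin{cases}\nu z,&0\le z\le q,\\ L-R(z),&z\ge q.\end{cases}$$
In this section, write $t:=(|z|-q)_+$. Since $R''(q)=R(q)-q\nu<1.01\nu$,
$$|\rho'|\le L,\qquad \nu(1-1.01t)\le\rho''(z)\le\nu. \tag{8}$$
The function $\chi(z):=z\rho'(z)-\rho''(z)$ equals $\nu(z^2-1)$ on $[-q,q]$ and $L|z|-1$ elsewhere. It is convex because $2\nu q<L$. In particular, $\chi(z)\ge L|z|-1$ everywhere.

On $[-q,q]$, define the odd function
$$J(u):=(1+\lambda\nu)u-(1-\kappa^2-\lambda)\frac{\Phi(u)-1/2}{\gamma(u)} .$$
Substitution gives $J(q)=\lambda L$, $J'(q)=0$ and
$$\Omega(u):=J'(u)-uJ(u)=\kappa^2+\lambda-u^2-\lambda\chi(u). \tag{9}$$
The fraction in $J$ equals $u+u^3/3+u^5/15+\cdots$, so $J$ is concave on $[0,q]$. Hence $J'\ge0$ and $|J|\le\lambda L$.

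Write $\langle\cdot\rangle$ for the average over bins. A scaled error vector $x=(x_i)$ has $\langle x\rangle=0$ and $\langle x^2\rangle=\sigma^2$. Fix $\eta\in(0,1)$. Let $\hat x$ be a uniformly chosen coordinate of $x$, and let $F_x$ be the distribution function of $\hat x+\eta Z$, with $Z$ independent. Put $Q(v):=\Phi^{-1}(1/4+v/2)$ and $H(v):=\int_v^1J(Q(v'))\,dv'$. The potential is
$$V(x):=\int_{\mathbb R}H(F_x(y))\,dy-\lambda\min_c\langle\rho(x-c)\rangle .$$
Since $0\le H(v)\le\lambda L\min(v,1-v)$, we have $|V(x)|\le C(1+\sigma)$.

From now on, $c$ is the minimiser and $z_i:=x_i-c$, so that $\langle\rho'(z)\rangle=0$. Put $u(y):=Q(F_x(y))$, and define $\ell$, up to a constant, by
$$\ell'(y):=\mathbb E\,J(u(y+\eta Z)).$$
The variable $\hat u:=u(\hat x+\eta Z)$ has density $2\gamma$ on $[-q,q]$. It follows that $\langle\ell'(x)\rangle=0$. Also, $\ell$ is convex and $|\ell'|\le\lambda L$.

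### B. Analysis

**Lemma 4.** *We have $|c|\le0.505\langle t^2\rangle$ and $c^2\le0.55\langle t^2\rangle$.*

*Proof.* By symmetry, assume $c\ge0$. Put $\zeta:=|z|-|\rho'(z)|/\nu$. This is a convex function of $t$, and (8) gives $0\le\zeta\le\min(t,0.505t^2)$. Since $\langle z\rangle=-c$,
$$c=\langle\rho'(z)/\nu-z\rangle\le\langle\mathbf 1_{z<0}\,\zeta\rangle .$$
This proves the first bound.

Put $r:=|\rho'(z)|/L\le1$. From $\langle\rho'(z)\rangle=0$ we get $\langle\mathbf 1_{z<0}\,r\rangle\le\langle\mathbf 1_{z>0}\rangle$, and so $\langle\mathbf 1_{z<0}(1+r)\rangle\le1$. The Cauchy–Schwarz inequality yields $c^2\le\langle\zeta^2/(1+r)\rangle$.

If $|z|\ge5$, then $r\ge1-1/(5L)$, so $1/(1+r)<0.55$. If $q<|z|\le5$, convexity gives
$$\frac\zeta t\le1-\frac{R(q)-1/5}{\nu(5-q)}<0.72 .$$
In both cases $\zeta^2/(1+r)\le0.55t^2$. ∎

Write $g_{il}:=\max(\xi[i],\xi[l])$ and $D_i:=\frac1n\sum_lg_{il}$. To leading order, one step changes $\langle f(x)\rangle$ in expectation by $\theta\,\mathcal Gf$, where
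$$\mathcal Gf:=\langle Df''(x)\rangle-\frac1{2n^2}\sum_{i,l}g_{il}(x_i-x_l)\big(f'(x_i)-f'(x_l)\big).$$

**Lemma 5.** *Let $f_x:=\ell-\lambda\rho(\cdot-c)$. There is an absolute constant $C$ such that, for all gains,*
$$\mathcal Gf_x\ge\langle\xi\rangle\,(\kappa^2-\sigma^2-C\eta).$$

*Proof.* Both $g_{il}$ and $\langle\xi\rangle$ are integrals over $s\in[0,1]$ of their values for the gain $\mathbf 1\{\xi>s\}$. We may therefore assume $\xi=\mathbf 1_A$, with $a:=|A|/n>0$. Then $g_{il}=\mathbf 1_A(i)+\mathbf 1_A(l)-\mathbf 1_A(i)\mathbf 1_A(l)$. For any $f$ with $\langle f'(x)\rangle=0$, expansion gives
$$\mathcal Gf=a\langle f''-xf'\rangle+\big\langle\mathbf 1_A\big((1-a)f''-xf'\big)\big\rangle+a^2\,\mathrm{Cov}_A(x,f'), \tag{10}$$
where the covariance is over a uniformly chosen bin of $A$.

Since $\ell$ is convex, (10) implies
$$\mathcal G\ell\ge a\langle\ell''-x\ell'\rangle-\lambda L\langle\mathbf 1_A|x|\rangle .$$
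For $\rho$, (8) gives $a^2\,\mathrm{Cov}_A(z,\rho'(z))\le a\nu\langle\mathbf 1_Az^2\rangle$. Thus
$$-\mathcal G\rho(\cdot-c)\ge a\langle\chi(z)\rangle+\big\langle\mathbf 1_A\big(\chi(z)+c\rho'(z)\big)\big\rangle-a\big\langle\mathbf 1_A\big(\nu z^2-\rho''(z)\big)\big\rangle .$$
Here $\chi(z)+c\rho'(z)\ge L|x|-2L|c|-1$, and
$$\nu z^2-\rho''(z)\le\nu\big(t^2+(2q+1.01)t-(1-q^2)\big)\le3.56\,\nu t^2 .$$
When the two estimates are combined, the terms in $\langle\mathbf 1_A|x|\rangle$ cancel. As $3.56\lambda\nu<0.261$,
$$\frac{\mathcal Gf_x}{a}\ge\langle\ell''-x\ell'\rangle+\lambda\langle\chi(z)\rangle-\lambda-2\lambda L|c|-0.261\langle t^2\rangle. \tag{11}$$

It remains to bound the first term. Let $y(\cdot)$ be the inverse of $u(\cdot)$. Using $J'\ge0$ and $1/y'\ge2-y'$, and then integrating by parts against $2\gamma$, we obtain
$$\langle\ell''\rangle=\mathbb E\frac{J'(\hat u)}{y'(\hat u)}\ge\mathbb EJ'(\hat u)+\mathbb E\big[(J''(\hat u)-\hat uJ'(\hat u))(y(\hat u)-\hat u)\big].$$
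The boundary terms vanish because $J'(u)=O(q-|u|)$ and $F_x$ has Gaussian tails. Now $y(\hat u)=\hat x+\eta Z$ and $\langle x\ell'\rangle=\mathbb E[\hat xJ(\hat u)]$. Therefore
$$\langle\ell''-x\ell'\rangle\ge\mathbb E\big[\Omega(\hat u)+\Omega'(\hat u)(\hat x-\hat u)\big]-C\eta .$$
Since $\Omega'$ is odd, $\mathbb E\Omega'(\hat u)=0$, and we may replace $\hat x$ by $\hat z:=\hat x-c$. By (9) and the convexity of $\chi$,
$$\Omega(\hat u)+\Omega'(\hat u)(\hat z-\hat u)\ge\kappa^2+\lambda-\hat z^2+(\hat z-\hat u)^2-\lambda\chi(\hat z).$$
We have $\mathbb E\hat z^2=\sigma^2+c^2$. Also $\mathbb E(\hat z-\hat u)^2\ge\langle t^2\rangle$, because $|\hat u|\le q$. Substitution into (11) gives
$$\frac{\mathcal Gf_x}{a}\ge\kappa^2-\sigma^2-C\eta+\big(0.739\langle t^2\rangle-c^2-2\lambda L|c|\big).$$
By Lemma 4, the bracket is at least $(0.739-0.55-0.175)\langle t^2\rangle\ge0$. ∎

*Proof of Theorem 4.* Put
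$$\mathcal E:=\frac1{n^2}\sum_{i,l}g_{il}(x_i-x_l)^2,\qquad B:=\theta(\langle\xi\rangle+\mathcal E),\qquad \epsilon:=\sqrt\theta+\frac1{\sqrt m}+\frac1n .$$
Let $x^+$ be the next state, and recall that $w=\theta\langle\xi\rangle$. Conditionally on the history and the gains, Lemma 5 and Lemma 6 of Appendix B give, for small $\epsilon$,
$$\mathbb EV(x^+)-V(x)\ge w(\kappa^2-\sigma^2-C\eta)-C_\eta\epsilon B,$$
$$\mathbb E\langle(x^+)^2\rangle-\sigma^2\le4w-\theta\mathcal E+C\epsilon B\le5w-B/2 .$$
Choose $\eta$ with $C\eta\le\delta/2$, and then require $C_\eta\epsilon\le\delta/20$. The expected increment of $V-\delta\sigma^2/10$ is then at least $w(\kappa^2-\sigma^2-\delta)$. This function lies between $-C_\delta(1+\sigma^2)$ and $C_\delta$. Summing over $k<T$ proves (7).

For sharpness, fix any admissible $\theta$ and use the schedule of Theorem 2. Its limiting activity is at least $hb_0$ at every step. Let $n,m\to\infty$, using Lemma 1, and then let $T\to\infty$. The weighted average of $\sigma_k^2$ exceeds $\kappa^2$ by as little as we wish, while $\mathbb E\sigma_0^2\le1$. ∎

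**Corollary 1.** *In the setting of Theorem 4, let each agent follow an arbitrary secondary policy with probability at most $\omega_k$ at time instant $k$, where $\sum_k\omega_k<\infty$. If all gains are at least some $\epsilon_\xi>0$, then*
$$\liminf_{T\to\infty}\frac{\mathbb E\sum_{k<T}w_k\sigma_k^2}{\mathbb E\sum_{k<T}w_k}\ge\kappa^2-\delta .$$

*Proof.* The secondary policy changes the law of step $k$ by at most $N\omega_k$ in total variation. The set of count vectors is finite, so (7) loses only a constant independent of $T$. Meanwhile $\sum_{k<T}w_k\ge\theta\epsilon_\xi T$. ∎

The exponentially decaying secondary weight and the gain floor in [3] satisfy these two conditions.

## VI. Conclusion

For large homogeneous neighbourhoods, many agents per bin and small transition probabilities, the best local-feedback gains in the primary policy of [3] reduce the open-loop error by a factor approaching $1/\kappa\approx2.648$. On fully-connected bins with a uniform target, global information and memory do not improve this factor in the activity-weighted long run. The limit comes from combining two gains by their maximum, and a geometric mean removes it.

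The theorems do not cover small fixed neighbourhoods. Nor do they cover the period before the secondary policy fades, which includes the experiments in [3]. The exact constant for large $\theta$, and a version of Theorem 4 at individual time instants, remain open.

## Appendix

### A. Regarding the Limiting Process in Lemma 1

We prove two statements by induction on $k$.

(a) $\max_i\mathbb E\,x_k[i]^4$ is bounded along the sequence of instances.

(b) For any choice of distinct bins $i,l$ of fixed types, $(x_k[i],x_k[l])$ converges in law to an independent pair, with the laws of $X_k$ given those types.

Because the bins in (b) are arbitrary, the limits below are uniform over bins. At $k=0$, the statements are trivial for the exact start. For the sampled start they follow from binomial moments and the central limit theorem, since $\Theta=\Theta K$ gives $\max_i\Theta[i]\le\max_{i,l}K[i,l]\to0$.

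Assume (a) and (b) at time $k$, and drop this index. The limiting laws are symmetric, by (2). They have no atoms, except at time zero in the exact start. Direct calculation gives
$$\sqrt{m_i}\,e[i]=\frac{x[i]-\tilde x_i}{1+\tilde x_i/\sqrt{m_i}},\qquad \tilde x_i:=\frac{\sum_{l\in\mathcal N(i)}\sqrt{m_im_l}\,x[l]}{\sum_{l\in\mathcal N(i)}m_l}.$$
The weights in $\tilde x_i$ are $O(1/|\mathcal N(i)|)$, so (a) and (b) imply $\mathbb E\tilde x_i^2\to0$. Pointwise convergence of monotone functions also holds along arguments tending to a continuity point of the limit. Hence $\xi[i]-\phi_k(\tau(i),|x[i]|)\to0$ in probability. At time zero in the exact start, this holds because $e[i]=0$.

By (a) and (b), averages over bins with vanishing weights now have vanishing variance. For each $v\in[0,1]$, we obtain, in probability,
$$\sum_lK[i,l]\,g(v,\xi[l])\to\mathbb E\,g(v,\xi_k),\qquad \sum_lK[i,l]\,g(v,\xi[l])\sqrt{\frac{m_i}{m_l}}\,x[l]\to0. \tag{12}$$
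The second limit uses symmetry. Both limits are uniform in $v$, since $g$ is uniformly continuous, so we may take $v=\xi[i]$. The $\Theta$-mass of type $\tau$ tends to $\pi_\tau$. The same averaging with weights $\Theta$ therefore gives the conclusions of Lemma 1 at time $k$.

Put $D_i:=\sum_lK[i,l]\,g(\xi[i],\xi[l])$. By reversibility, the next state has conditional moments
$$\mathbb E\,x^+[i]=(1-\theta D_i)x[i]+\theta\sum_lK[i,l]\,g(\xi[i],\xi[l])\sqrt{\frac{m_i}{m_l}}\,x[l],$$
$$\mathrm{Cov}(x^+[i],x^+[l])=\sqrt{\frac{m_i}{m_l}}\sum_s\frac{n[s]}{m_s}P[i,s]\big(\mathbf 1_{i=l}-P[s,l]\big).$$
By (12), the mean is $(1-\theta D_i)x[i]+o(1)$ in probability. Off the diagonal, $P\le K$. Hence $\sum_sP[i,s]\,|n[s]/m_s-1|\to0$ by (a), and $(P^2)[i,l]\to0$ for $i\ne l$. The variance is thus $1-(1-\theta D_i)^2+o(1)$, and the covariance of distinct bins is $o(1)$.

Conditionally, each coordinate is a sum of independent contributions of the agents, each of size at most $m_i^{-1/2}\to0$. The bivariate Lindeberg theorem and (12) give (b) at time $k+1$.

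Finally, the conditional mean is at most $|x[i]|+C\sum_lK[i,l]|x[l]|$ in absolute value. The conditional variance $v_i$ is at most $n[i]/m_i+\sum_sK[i,s]n[s]/m_s$, and the fourth central moment is at most $3v_i^2+v_i/m_i$. Jensen's inequality gives (a) at time $k+1$. ∎

### B. Regarding the One-Step Estimates in Theorem 4

We use the notation of Section V, with $m\ge1$. Expectations are conditional on the current state and gains.

**Lemma 6.** *If $f''$ is bounded and Lipschitz, then*
$$\big|\mathbb E\langle f(x^+)\rangle-\langle f(x)\rangle-\theta\,\mathcal Gf\big|\le C_f\,\epsilon B, \tag{13}$$
*where $C_f$ depends only on these two bounds. Moreover,*
$$\mathbb EV(x^+)-V(x)\ge\theta\,\mathcal Gf_x-C_\eta\,\epsilon B. \tag{14}$$

*Proof.* From $\xi[i]\le g_{il}\le\xi[i]+\xi[l]$ and $\langle x\rangle=0$, we get $\xi[i]\le D_i$, $\langle D\rangle\le2\langle\xi\rangle$, and
$$\frac1{n^2}\sum_{i,l}g_{il}(x_i^2+x_l^2)\le2\big(\langle\xi x^2\rangle+\langle\xi\rangle\sigma^2\big)\le2\mathcal E. \tag{15}$$
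The increment $\Delta_i:=x_i^+-x_i$ has mean and variance
$$b_i=\frac\theta n\sum_lg_{il}(x_l-x_i),\qquad v_i=\sum_l\Big(1+\frac{x_l}{\sqrt m}\Big)P[l,i](1-P[l,i]).$$
Put $s_i:=\frac\theta{n\sqrt m}\sum_lg_{il}(|x_i|+|x_l|)$. Then
$$\langle b^2\rangle\le\theta^2\mathcal E,\qquad v_i\le2\theta D_i+s_i,\qquad |v_i-2\theta D_i|\le C(\theta+1/n)\,\theta D_i+s_i .$$
By (15), $\langle s\rangle\le CB/\sqrt m$ and $\langle s\rangle^2\le4\theta^2\mathcal E$.

The second-order Taylor remainder of $f$ is at most $C_f\min(\Delta_i^2,|\Delta_i|^3)$. The fourth central moment of $\Delta_i$ is at most $3v_i^2+v_i/m$. Hence the expected remainder is at most
$$C_f\Big(b_i^2+v_i\min\big(1,\sqrt{3v_i+1/m}\big)\Big)\le C_f\big(b_i^2+\epsilon\,\theta D_i+s_i\big).$$
For the last step, treat the cases $s_i\le\theta D_i$ and $s_i>\theta D_i$ separately. Since $\langle bf'+\theta Df''\rangle=\theta\,\mathcal Gf$, averaging over bins proves (13).

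For (14), note that $H''$ is bounded, and that the old centre $c$ is a candidate in the minimum defining $V(x^+)$. Therefore
$$V(x^+)-V(x)\ge\langle f_x(x^+)\rangle-\langle f_x(x)\rangle-C\|F_{x^+}-F_x\|_{L^2}^2 .$$
The function $f_x''$ is bounded and Lipschitz with constants depending only on $\eta$, so (13) applies to $f_x$.

The map $y\mapsto\Phi((\cdot-y)/\eta)$ has first and second derivatives of $L^2$-norm at most $C_\eta$. Expanding about $x_i+b_i$ gives
$$\|\mathbb EF_{x^+}-F_x\|_{L^2}^2\le C_\eta\langle|b|+v\rangle^2\le C_\eta\,\theta B .$$

For the fluctuation, we use the Efron–Stein inequality [12, Theorem 3.1]. It bounds the variance of a function of independent inputs by half the sum of the mean squared changes caused by resampling one input. Resampling the move of an agent in bin $i$ changes it with probability at most $2\theta D_i$. Such a change alters $F_{x^+}$ by at most $C_\eta/(n\sqrt m)$ in $L^2$. Applying the inequality at each point, integrating, and using (15), we obtain
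$$\mathbb E\|F_{x^+}-\mathbb EF_{x^+}\|_{L^2}^2\le\frac{C_\eta\theta}{n}\big\langle D(1+x/\sqrt m)\big\rangle\le\frac{C_\eta B}{n}.$$
The last two bounds give (14). ∎

## References

[1] B. Açıkmeşe and D. S. Bayard, "A Markov chain approach to probabilistic swarm guidance," *American Control Conference*, 2012.

[2] S. Bandyopadhyay, S.-J. Chung and F. Y. Hadaegh, "Probabilistic and distributed control of a large-scale swarm of autonomous agents," *IEEE Trans. Robotics*, vol. 33, 2017. arXiv:1403.4134.

[3] I. Jang, H.-S. Shin and A. Tsourdos, "Bio-inspired local information-based control for probabilistic swarm distribution guidance," arXiv:1711.06869, 2017. Journal version in *Swarm Intelligence*, vol. 12, 2018.

[4] S. Biswal, K. Elamvazhuthi and S. Berman, "Mean-field controllability and decentralized stabilization of Markov chains, Part II: Asymptotic controllability and polynomial feedbacks," arXiv:1703.08515, 2017.

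[5] J. Hindes, G. Stantchev, K. Szwaykowska Kasraie and I. B. Schwartz, "Target-density formation in swarms with stochastic sensing and dynamics," arXiv:2507.20911, 2025.

[6] D. F. Anderson, "Noise tradeoffs, stationary information flow, and structural balance in unit-birth networks," arXiv:2605.15401, 2026.

[7] W. Tang and L.-C. Tsai, "Optimal surviving strategy for drifted Brownian motions with absorption," *Ann. Probab.*, vol. 46, 2018. arXiv:1512.04493.

[8] A.-S. Sznitman, "Topics in propagation of chaos," *Lecture Notes in Mathematics*, vol. 1464, Springer, 1991.

[9] J. Obłój, "The Skorokhod embedding problem and its offspring," *Probab. Surveys*, vol. 1, 2004.

[10] P. J. Huber, *Robust Statistics*. Wiley, 1981.

[11] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
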